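# Exact Optimal Symmetric Allocations for Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage budget $T$ is divided equally among some of $N$ nodes, each accessed independently with probability $p$. We determine how many nodes should be used to maximize the recovery probability. For all $N$, $T$ and $p$, an optimal number is found among at most $2+2\log_2\lceil N/T\rceil$ vertices of a lattice polygon that does not depend on $p$. In the worst case, every list independent of $p$ needs order $\log N$ entries. For $pT\le1$ we reduce the list to two explicit values, and to uncoded replication alone when $T\ge4$. For fixed $p,T$ with $pT>1$ and large $N$, the optimum maximizes an explicit linear function. Finally, we extend the method to symmetric allocations in memory-limited systems.

## I. Introduction

Caching networks and device-to-device storage systems keep files on nodes that may be unreachable when a request arrives. A common remedy is to encode a file with an MDS code and to place pieces of equal size on several nodes. The designer must then choose the number of nodes. A few nodes with full copies work well when access is unreliable, and many nodes with small pieces work well when it is reliable. A limit on node memory may exclude the first option.

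Leong, Dimakis and Ho [2] studied this choice. They gave sufficient conditions for each extreme to be best, and left a gap around $pT=1$ in which neither need be. Andriyanova and Olmos [1] replaced the binomial objective by a Gaussian one. Their main theorem describes the solution of the relaxed problem, which they then use for memory-limited systems.

Our first contribution is a solution of the original problem, without relaxation, for all parameters. We show that the binomial tail is quasi-convex along certain lines. This places an optimum at one of logarithmically many vertices of a polygon. Our second contribution consists of explicit rules on both sides of $pT=1$, and of a proof that the logarithm is necessary (Section II). The third is an extension to limited memory (Section III). All theorems concern symmetric allocations, as does the main theorem of [1].

## II. Optimal Symmetric Allocations Without Relaxation

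### A. System Model and State of the Art

A distributed storage system (DSS) has $N$ nodes and stores one object of unit size. Node $i$ holds an amount $x_i$ of coded data, with $\sum_i x_i\le T$, where $1\le T\le N$. Each node is accessed independently with probability $p\in(0,1)$, and we put $q=1-p$. Recovery succeeds if the accessed nodes hold at least one unit in total.

A *symmetric* allocation stores $T/n$ on each of $n$ nodes. With $\mathcal B(n,p)$ denoting a binomial variable, the problem is

$$
(P1):\qquad \text{maximize }\ P(n)=\mathbb P\big[\mathcal B(n,p)\ge\lceil n/T\rceil\big]\ \text{ over } n\in\{1,\dots,N\}.
$$

Define

$$
K=\lceil N/T\rceil,\qquad \nu(k)=\min\{\lfloor kT\rfloor,N\},\qquad A_k=(k,\nu(k)),\quad 1\le k\le K .
$$

The largest $n\le N$ with $\lceil n/T\rceil=k$ is $\nu(k)$, so every solution of (P1) is one of $\nu(1),\dots,\nu(K)$. The increments of $\nu$ lie between $1$ and $\lfloor T\rfloor+1$.

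Let $L=\lfloor N/T\rfloor$. The following is known.

- If $p\le1/\lceil T\rceil$, then $\lfloor T\rfloor$ is a solution. If $q^{\lfloor T\rfloor}+2\lfloor T\rfloor pq^{\lfloor T\rfloor-1}\le1$, then $\lfloor LT\rfloor$ or $N$ is a solution [2, Theorems 3 and 4]. In the gap, [2] gives examples with other solutions and leaves all $K$ candidates to be searched.
- For $pT\ne1$, the solution of the Gaussian relaxation given in [1, Theorem 1] is always $\lfloor T\rfloor$, $\lfloor LT\rfloor$ or $N$.
- For $pT\le1$ and unlimited $N$, Csóka conjectured that some symmetric allocation is optimal among all allocations. Fokkink, Meester and Pelekis [3] and Liu [4] prove this in parts of that range, which overlap special cases of Theorem 2 below. As noted in [3], the conjecture would still leave the best $n$ to be determined.

### B. A Convex Hull Argument Applied to (P1)

For real $k>0$ and $n>k-1$, put

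$$
F(k,n)=\mathbb P\big[\mathrm{Beta}(k,n-k+1)\le p\big].
$$

At integers, $F(k,n)=\mathbb P[\mathcal B(n,p)\ge k]$, so $P(\nu(k))=F(A_k)$. By the stochastic ordering of beta laws, $F$ increases with $n$ and decreases along lines of slope $1$. Our main tool concerns steeper lines.

**Lemma 1.** *Let $\lambda>1$, $c\ge-1$ and $\lambda+c\ge1$, and put $\varphi(k)=F(k,\lambda k+c)$. On every compact subinterval of $(0,\infty)$, $\varphi$ attains its maximum at an endpoint. If $p\lambda\le1$, then $\varphi$ is nonincreasing.*

The proof is in Appendix A. Monotonicity results related to the last assertion appear in [2] and [5], and Wiklund [5] uses a similar pairing of points under the beta density. The case needed to close the gap is $p\lambda>1$, where $\varphi$ need not be monotone. For it we count sign changes, in the manner of Karlin [6].

The *upper hull* of $A_1,\dots,A_K$ is the graph of the least concave function on $[1,K]$ lying above these points. Let $\mathcal V=\mathcal V(N,T)$ be the set of ordinates of its vertices, endpoints included.

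**Theorem 1.** *For all $1\le T\le N$ and $0<p<1$, the set $\mathcal V$ contains a solution of (P1), and*

$$
|\mathcal V|\le 2+2\log_2\lceil N/T\rceil .
$$

*The smallest solution in $\mathcal V$ is a nondecreasing function of $p$.*

The proof is in Appendix B. For rational $T$, Harvey's integer hull algorithm [8] finds $\mathcal V$ in time polynomial in the bit length of $N$ and $T$. Problem (P1) then takes $|\mathcal V|$ evaluations of a binomial tail.

The next two theorems say where the optimum lies on each side of $pT=1$.

**Theorem 2.** *Let $pT\le1$, and put*

$$
m=\lfloor T\rfloor+1,\qquad \kappa=\min\left\{\left\lfloor\frac1{m-T}\right\rfloor,\left\lfloor\frac{N+1}m\right\rfloor\right\}.
$$

*Then $\lfloor T\rfloor$ or $m\kappa-1$ solves (P1). If $T\ge4$ or $T-\lfloor T\rfloor<1/2$, then $\lfloor T\rfloor$ solves (P1).*

The second candidate is strictly better for $T\in\{3/2,5/2,7/2\}$, $p=1/T$ and $N\ge 2T$. Theorem 2 is proved in Appendix C. It explains why the exceptions found numerically in [2] at $pT=1$ all lie in $[1.5,2)\cup[2.5,3)\cup[3.5,4)$.

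**Theorem 3.** *Fix $p$ and $T$ with $pT>1$, and put*

$$
\lambda_p=1+\frac{\ln(pT)}{\ln\dfrac{T-1}{qT}} .
$$

*For all sufficiently large $N$, every solution of (P1) maximizes $n-\lambda_p\lceil n/T\rceil$ over $1\le n\le N$.*

**Example 1.** For $T=12/5$ and $N=1000$, the 417 candidates reduce to $\mathcal V=\{2,12,996,1000\}$. For every large $N\equiv4\pmod{12}$, the last two edges of the hull have slopes $12/5$ and $2$, and they meet at $n=N-4$. If $5/12<p<7/12$, then $2<\lambda_p<12/5$. For such $p$, the unique solution is therefore $N-4$ once $N$ is large, whereas [1, Theorem 1] gives $N-2$ or $N$.

**Theorem 4.** *Let $T=\sqrt2$. There are constants $C_1,C_2>0$ and infinitely many $N$ with the following property. If $\varepsilon=p-1/T\in[N^{-1/5},1/10]$, every solution $n^*$ of (P1) satisfies*

$$
C_1\varepsilon^{-1/2}\le N+1-n^*\le C_2\varepsilon^{-1/2}.
$$

*For these $N$, any set containing a solution for every $p$ has $\Omega(\log N)$ elements.*

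Theorems 3 and 4 are proved in Appendix D.

## III. Symmetric Allocations in Memory-Limited DSS

### A. Constant Memory Profile

Suppose that each node can hold at most $M$. This adds the constraint $n\ge n_0=\lceil T/M\rceil$ to (P1). We assume $n_0\le N$ and put $k_0=\lceil n_0/T\rceil$. The candidates are now $\nu(k_0),\dots,\nu(K)$.

The *slack* of a point $(k,n)$ is $kT-n$. Call $k\ge k_0$ a *record* if $A_k$ has strictly smaller slack than every $A_{k'}$ with $k_0\le k'<k$. In particular, $k_0$ is a record. Let $z$ be the last record, which is the first index of minimum slack.

**Theorem 5.** *The memory-limited symmetric problem has a solution $\nu(k)$ such that either*

1. *$k$ is a record, or*
2. *$k>z$ and $A_k$ is a vertex of the upper hull of $A_z,\dots,A_K$.*

*There are at most $1+\log_2K$ indices of the second kind. If $pT\le1$, then $k$ can be chosen to be a record.*

The proof is in Appendix E. If $k_0T$ is an integer, then $k_0$ is the only record. In general there can be many records, and all of them may be needed.

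**Example 2.** For an integer $J\ge2$, let $T=2-1/J$, $N=4J-2$ and $M=T/(2J)$. The candidates are $\nu(k)=2k-2$ for $J<k\le2J$, and all these indices are records. Conditioning on two additional nodes shows that $F(k+1,2k)-F(k,2k-2)$ has the sign of $p-\frac{k-1}{2k-1}$. Hence $2k-2$ is the unique solution when $\frac{k-2}{2k-3}<p<\frac{k-1}{2k-1}$. A memory limit can thus raise the number of necessary candidates from order $\log N$ to order $N$.

The restriction to symmetric allocations matters here.

**Example 3.** Let $p=0.7$, $T=4/3$ and $M=1/3$. By Theorem 5, four full nodes form an optimal symmetric allocation, with recovery probability $0.6517$. This is also the allocation proposed in [1, Lemma 1]. Now fill one node and spread the remaining unit evenly over all the others. Since $0.7>2/3$, the law of large numbers shows that the recovery probability tends to $0.7$ as $N\to\infty$. So the allocations of that lemma are not always asymptotically optimal among all allocations.

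### B. Arbitrary Memory Profile

Let the memories be $M_1,\dots,M_N$. For each positive value $\mu$ among them, let $N_\mu$ be the number of nodes with memory at least $\mu$. A symmetric allocation on $n$ nodes is feasible exactly when

$$
n\in\bigcup_\mu\big[\lceil T/\mu\rceil,\,N_\mu\big].
$$

If $N_\mu<T$, the best point of a nonempty interval is $N_\mu$. Theorem 5, with $(M,N)$ replaced by $(\mu,N_\mu)$, applies to every other nonempty interval. The union of the resulting lists contains an optimal symmetric allocation.

## IV. Conclusion

Three points summarize the results.

- Without memory limits, an optimal symmetric allocation is a vertex of a polygon determined by $N$ and $T$. The worst-case number of necessary candidates is $\Theta(\log N)$.
- Minimal spreading is optimal among symmetric allocations throughout $pT\le1$ when $T\ge4$. For $pT>1$, the values given by the relaxation in [1] can miss the optimum in arbitrarily large networks.
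- With memory limits, the records of the slack must be added to the list. We have not solved the problem over non-symmetric allocations, whose answer can differ by Example 3.

## Appendix A: Proof of Lemma 1

Put $r=1/\lambda$, $s=1-r$, $t=\lambda k$, and

$$
\psi(x)=r\ln\frac rx+s\ln\frac s{1-x},\qquad \psi'(x)=\frac{x-r}{x(1-x)}.
$$

Then $\varphi=\mathbb P[X\le p]$, where $X$ has density proportional to $x^{-1}(1-x)^ce^{-t\psi(x)}$ on $(0,1)$.

For $y>0$, let $x_-(y)<r<x_+(y)$ be the two solutions of $\psi(x)=y$. The density of $Y=\psi(X)$ is proportional to

$$
\big(w(x_-)+w(x_+)\big)e^{-ty},\qquad w(x)=\frac{(1-x)^{c+1}}{|x-r|}.
$$

Given $Y=y$, we have $X=x_-$ with probability $\rho(y)=R(y)/(1+R(y))$, where

$$
R=\frac{w(x_-)}{w(x_+)}=\left(\frac{1-x_-}{1-x_+}\right)^{c+1}\frac{x_+-r}{r-x_-}.\tag{1}
$$

This probability does not depend on $t$.

**Step 1: $R$ is nondecreasing.** The base of the power in (1) increases with $y$. So it suffices to treat the smallest permitted value, $c=\max\{-1,1-\lambda\}$. On either branch,

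$$
\frac{d}{dy}\ln w(x)=-\frac{(c+1)x}{x-r}-\frac{x(1-x)}{(x-r)^2}.\tag{2}
$$

Suppose $r\le1/2$, so that $c=-1$. In the coordinate $\xi=\ln\frac{sx}{r(1-x)}$, expression (2) equals $-1/(4rs\sinh^2(\xi/2))$. Also $d\psi/d\xi=x-r$. For $\xi>0$, the absolute values of this derivative at $\xi$ and at $-\xi$ are, respectively,

$$
\frac{rs(e^\xi-1)}{s+re^\xi}\ \ge\ \frac{rs(e^\xi-1)}{r+se^\xi}.
$$

Hence $\xi(x_+)\le|\xi(x_-)|$, which gives $(\ln R)'\ge0$.

Suppose $r\ge1/2$, so that $c=1-\lambda$. Now (2) equals $s/r-rs/(x-r)^2$. For $0<u<s$ we have $(r+u)(s-u)\le(r-u)(s+u)$, and thus $\psi'(r+u)\ge|\psi'(r-u)|$. Therefore

$$
x_+-r\le r-x_-\qquad(r\ge1/2),\tag{3}
$$

and again $(\ln R)'\ge0$.

**Step 2: the shape of $\varphi$.** Let $h(y)=\mathbb P[X\le p\mid Y=y]$. Then $\varphi=\mathbb E\,h(Y)$ and $d\varphi/dt=-\operatorname{Cov}(h(Y),Y)$. Put $y_1=\psi(p)$.

If $p\le r$, then $h=0$ below $y_1$ and $h=\rho$ above $y_1$. So $h$ is nondecreasing, and $d\varphi/dt\le0$.

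If $p>r$, then $h=1$ below $y_1$ and $h=\rho$ above $y_1$. Consider a critical point of $\varphi$, with value $\alpha<1$. At this point,

$$
\mathbb E[h(Y)-\alpha]=\mathbb E[(h(Y)-\alpha)Y]=0.\tag{4}
$$

If $\rho\le\alpha$ on all of $(y_1,\infty)$, then $\mathbb E[(h(Y)-\alpha)(Y-y_1)]<0$, contradicting (4). By Step 1, there is therefore a finite $y_2\ge y_1$ with $h\le\alpha$ on $(y_1,y_2)$ and $h>\alpha$ on $(y_2,\infty)$. Using (4),

$$
\frac{d^2\varphi}{dt^2}=\mathbb E[(h(Y)-\alpha)Y^2]=\mathbb E[(h(Y)-\alpha)(Y-y_1)(Y-y_2)]>0 .
$$

Every critical point is a strict local minimum, so $\varphi$ has no interior maximum. ∎

## Appendix B: Proof of Theorem 1

**Optimality.** The case $K=1$ is trivial. Otherwise, let an edge of the upper hull lie on the line $n=\lambda k+c$. The bounds on the increments of $\nu$ give $1\le\lambda\le\lfloor T\rfloor+1$. The line passes on or above $A_1$, so $\lambda+c\ge\lfloor T\rfloor\ge1$. It follows that $c\ge-1$.

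By Lemma 1, or by monotonicity if $\lambda=1$, the maximum of $F$ on the edge is attained at an endpoint. Every $A_k$ lies on or below an edge, and $F$ increases with $n$. Hence some vertex is optimal.

**Number of vertices.** We use the reflection argument of Hayes and Larman [7]. A vertex is not the midpoint of two distinct points of

$$
\mathcal L=\{(k,n)\in\mathbb Z^2:\ 1\le k\le K,\ n\le\min(kT,N)\}.
$$

Let $A_k$ and $A_{k'}$ be consecutive vertices, with $k<k'$.

- Suppose the slack decreases from $A_k$ to $A_{k'}$. The point $2A_k-A_{k'}$ has nonnegative slack and ordinate at most $N$, but is not in $\mathcal L$. Thus $k'\ge2k$. There are at most $\log_2K$ such edges.
- Otherwise, $2A_{k'}-A_k$ has nonnegative slack. If its abscissa were at most $K-1$, it would belong to $\mathcal L$, because $(K-1)T<N$. Thus $K-k'\le(K-k)/2$. There are at most $1+\log_2K$ such edges.

This proves the bound on $|\mathcal V|$.

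**Dependence on $p$.** We use a standard single-crossing property.

**Lemma 2.** *Let $k'<k$. If $F(k',n')\ge F(k,n)$ at some $p\in(0,1)$, then the same holds at every smaller $p$.*

*Proof.* The ratio of the beta density for $(k,n)$ to that for $(k',n')$ has the form $Cx^{k-k'}(1-x)^\gamma$. It starts at zero, increases strictly, and possibly then decreases strictly. So the difference $F(k',n')-F(k,n)$, as a function of $p$, increases, then decreases, and possibly increases again. It vanishes at $0$ and $1$. The subset of $(0,1)$ where it is nonnegative is therefore an initial interval. ∎

Thus a solution in $\mathcal V$ remains at least as good as all larger elements of $\mathcal V$ when $p$ is lowered. This proves the last assertion. ∎

## Appendix C: Proof of Theorem 2

### 1) Reduction

The points $(i,mi-1)$, $1\le i\le\kappa$, satisfy $mi-1\le\min(iT,N)$. By Lemma 1, the largest value of $F$ among them occurs at $i=1$ or $i=\kappa$. For the first assertion, it suffices to bound each $F(k,n)$, with $n=\nu(k)$, by one of these values.

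Put $j=mk-n\ge1$. If $j\ge k$, monotonicity along the line $n=(m-1)k$ gives

$$
F(k,n)\le F(k,(m-1)k)\le F(1,m-1).
$$

Let $j<k$, and put $x=k/j$ and $i=\lfloor x\rfloor$. We have $x\le1/(m-T)$ and $mi-1\le n/j\le N$, so $1\le i\le\kappa$. If $j$ divides $k$, then $(k,n)=j\,(i,mi-1)$. Lemma 1 with $c=0$ and $\lambda=n/k\le T$ then gives $F(k,n)\le F(i,mi-1)$.

It remains to treat $2\le j<k$ with $j\nmid k$. We will compare with points of smaller abscissa. Since $p\le1/T\le k/n$, Lemma 2 allows us to take $p=k/n$.

Write $G=F(k,n)$ and $b=\mathbb P[\mathcal B(n,p)=k]$. Stirling's bounds give $b\le(2\pi kq)^{-1/2}$. We also have

$$
G\le\tfrac12+pb\quad(p\ge\tfrac12),\qquad G\le\tfrac12+\tfrac b2\quad(p\le\tfrac12).\tag{5}
$$

For the first bound, $G=F(k,n-1)+pb$. Equations (1) and (3), with $r=p$ and $c=-1$, give $\rho\le1/2$, so $F(k,n-1)\le1/2$. The second bound follows from Simmons' inequality (see [9]): if $np$ is an integer and $p\le1/2$, then $\mathbb P[\mathcal B(n,p)>np]\le\mathbb P[\mathcal B(n,p)<np]$.

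### 2) The case $m=2$, $i=1$

Here $p>2/3$, and we show that $G\le p=F(1,1)$. Put $\ell=n-k$.

If $p\ge3/4$, Lemma 1 gives

$$
G\le F(k/\ell,n/\ell)=p^{p/q}(1+p)\le\tfrac{27}{64}\cdot\tfrac73\,p<p .
$$

Otherwise $2\ell<k<3\ell$, so $\ell\ge2$. For $\ell=2$ we have $(k,n)=(5,7)$ and $G=179\cdot5^5/7^7<5/7$.

For $\ell\ge3$, by (5) and $kq=\ell p$, it suffices that $2\pi\ell(p-\frac12)^2/p\ge1$. The left side increases with $p$. For $\ell=3$ we have $p\ge7/10$, so it is at least $12\pi/35>1$. For $\ell\ge4$ it exceeds $\pi/3$.

### 3) The case $m=2$, $i\ge2$

Put $\delta=2p-1=1/(2x-1)$ and $\gamma=1-(i-1)\delta^2/3$. The sequence $\sqrt i\binom{2i}i4^{-i}$ is increasing, so

$$
F(i,2i-1)-\frac12=i\binom{2i}i4^{-i}\int_0^\delta(1-u^2)^{i-1}du\ \ge\ \sqrt{\frac{9i}{32}}\;\delta\gamma .
$$

Also $(pb)^2\le x\delta/(2\pi j(x-1))$. By (5), we get $G\le F(i,2i-1)$ provided that

$$
\frac{9\pi}{16}\gamma^2\ \ge\ \frac{x(2x-1)}{ij(x-1)}.
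$$

If $j=2$, then $x=i+\frac12$ and $\gamma\ge47/48$. The left side exceeds $1.69$, and the right side is $\frac{2i+1}{2i-1}\le\frac53$.

If $j\ge3$, then $\gamma\ge26/27$, and the left side exceeds $1.6$. The right side increases with $x$ on $[i,i+1]$, so it is at most $\frac{(i+1)(2i+1)}{3i^2}\le\frac54$.

### 4) The case $m\ge3$

Put $\theta=j/k$, so that $1/p=m-\theta>2$ and $k\ge2/\theta$. Let $D=\frac12-q^{m-1}$. By (5), we get $G\le F(1,m-1)$ provided that

$$
D>0\quad\text{and}\quad 8\pi kqD^2\ge1.\tag{6}
$$

For $m=3$, put $y=3p-1=\theta p\in(0,\frac12)$. Then $D=\frac1{18}+\frac{y(4-y)}9$, and the AM–GM inequality gives $D^2\ge\frac{2y(4-y)}{81}$. Using $k\ge2p/y$,

$$
8\pi kqD^2\ge\frac{32\pi}{729}(1+y)(2-y)(4-y)\ge\frac{32\pi}{729}\cdot\frac{31}4>1 .
$$

For $m\ge4$, the inequality $-\ln q>2p/(2-p)$ gives

$$
D>\tfrac12-e^{-1}q^{\theta-1/2}.\tag{7}
$$

- Let $\theta\ge1/2$. Then $D>0.132$, so (6) holds whenever $kq\ge2.3$. This covers $k\ge4$, since $q>2/3$. It also covers $k=3$ with $m\ge5$, since then $q\ge10/13$. In the remaining case $(k,n)=(3,10)$, we have $kq=2.1$ and $D=0.157$, so (6) holds.
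- Let $\theta<1/2$. Then $q>5/7$, and Bernoulli's inequality gives $q^{\theta-1/2}\le1.2-0.4\theta$. Thus $D>0.058+0.147\theta$, and $D^2>0.034\theta$ by AM–GM. Hence $8\pi kqD^2>16\pi\cdot\frac57\cdot0.034>1$.

This proves the first assertion.

### 5) The second assertion

If $T-\lfloor T\rfloor<1/2$, then $\kappa=1$ and the two candidates coincide.

Let $T\ge4$, so that $m\ge5$, and suppose $k=\kappa\ge2$. Put $n=mk-1$ and $\theta=1/k$. By Lemma 2 we may again take $p=k/n$, and we must show $G=F(k,n)\le\frac12+D$. Now $q\ge7/9$, so (7) and Bernoulli's inequality give

$$
D>0.0795+0.105\theta .
$$

For $k\ge5$ we have $q\ge19/24$. The function $(0.0795+0.105\theta)^2/\theta$ decreases on $(0,\frac15]$, so $kD^2>0.0505$. Then (6) follows from $\frac{19\pi}3\cdot0.0505>1$.

For $k=2,3,4$ we use Hoeffding's theorem [10, Theorem 4]: among sums of $n$ independent Bernoulli variables with integer total mean $k$, the binomial maximizes the probability of being at most $k-1$. Apply it to $\mathcal B(5k-1,\frac k{5k-1})$, padded with trials of probability zero. This shows that $G$ is at most its value for $m=5$. These three values are below $0.629$, $0.605$ and $0.591$, while $\frac12+D$ exceeds $0.632$, $0.614$ and $0.605$, respectively. ∎

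## Appendix D: Proofs of Theorems 3 and 4

Fix $T>1$ and $p_1<1$. Put $\tau=1/T$ and $\varepsilon=p-\tau$. Implied constants depend only on $T$ and $p_1$. Direct integration gives

$$
\lambda_p=\int_\tau^p\frac{dx}{x(1-x)}\bigg/\int_\tau^p\frac{dx}{1-x}.\tag{8}
$$

Thus $\lambda_p$ is an average of $1/x$ over $[\tau,p]$ with weight $1/(1-x)$, and $T-\lambda_p=\Theta(\varepsilon)$ for $\tau<p\le p_1$. Let

$$
S=\{(k,n)\in\mathbb R^2:\ K/2\le k\le K,\ 0\le kT-n\le T\}.
$$

**Lemma 3.** *There is a constant $C$ such that the following holds for all large $N$ and all $p\in[\tau+N^{-1/5},p_1]$. Along a segment in $S$, traversed with $k$ increasing, $F$ increases strictly if the slope exceeds $\lambda_p+CN^{-3/10}$. It decreases strictly if the slope is below $\lambda_p-CN^{-3/10}$. Moreover, every optimal point $A_k$ lies in $S$.*

*Proof.* Let $(k,n)\in S$, and let $X\sim\mathrm{Beta}(k,n-k+1)$ have distribution function $H$. Put $\zeta(x)=\ln\frac x{1-x}$ and $Z=\zeta(X)$. Differentiating the density gives

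$$
\partial_kF=\operatorname{Cov}(\mathbb 1_{X\le p},Z),\qquad \partial_nF=\operatorname{Cov}(\mathbb 1_{X\le p},\ln(1-X))>0.
$$

We have $\operatorname{Cov}(\mathbb 1_{X\le p},\mathbb 1_{X\le x})=H(p)(1-H(p))\,\omega(x)$, where

$$
\omega(x)=\frac{H(x)}{H(p)}\quad(x\le p),\qquad \omega(x)=\frac{1-H(x)}{1-H(p)}\quad(x>p).
$$

Writing the logarithms as integrals of indicators therefore yields

$$
-\frac{\partial_kF}{\partial_nF}=\int_0^1\frac{\omega(x)\,dx}{x(1-x)}\bigg/\int_0^1\frac{\omega(x)\,dx}{1-x}.\tag{9}
$$

The variable $Z$ is the logarithm of a ratio of independent gamma variables with shapes $k$ and $n-k+1$. Hence it has mean $\zeta(\tau)+O(1/N)$ and variance $O(1/N)$. Chebyshev's inequality gives $F(k,n)=H(p)=1-O(N^{-3/5})$. It follows that

$$
\int_0^p\frac{|\omega-\mathbb 1_{[\tau,p]}|}{x(1-x)}\,dx=\mathbb E\big[\,|Z-\zeta(\tau)|\ \big|\ X\le p\big]=O(N^{-1/2}).
$$

The density of $Z$ is proportional to $e^{ku}(1+e^u)^{-n-1}$, which is log-concave. So $\mathbb E[Z-u\mid Z>u]$ is nonincreasing in $u$. The median $\mu$ of $Z$ is at most $\zeta(p)$, and thus

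$$
\int_p^1\frac{\omega\,dx}{x(1-x)}=\mathbb E[Z-\zeta(p)\mid Z>\zeta(p)]\le2\,\mathbb E|Z-\mu|=O(N^{-1/2}).
$$

Each integral in (9) is therefore within $O(N^{-1/2})$ of its counterpart in (8), and those counterparts are at least $N^{-1/5}$. Hence $-\partial_kF/\partial_nF=\lambda_p+O(N^{-3/10})$ on $S$. This proves the statements about segments.

For $k<K/2$, Lemma 1 gives

$$
F(A_k)\le F(k,kT)\le\max\{F(1,T),\,F(K/2,KT/2)\}.
$$

The first term equals $1-q^T$ and is bounded away from $1$, whereas $F(A_K)\to1$. The second is smaller than $F(A_K)$, because the segment from $(K/2,KT/2)$ to $A_K$ lies in $S$ and has slope at least $T-2T/K$. So $A_k$ is not optimal. ∎

**Proof of Theorem 3.** Take $p_1=p$ and $J=2T/(T-\lambda_p)$. If $K-k\ge J$, the segment from $A_k$ to $A_K$ has slope at least $T-T/J=(T+\lambda_p)/2$. Such a point does not maximize $n-\lambda_pk$. By Lemma 3, it is not optimal for large $N$ either.

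The slopes of segments joining the remaining points belong to a finite set independent of $N$. Each of them either equals $\lambda_p$ or is bounded away from it. So for large $N$, Lemma 3 shows that a strictly larger value of $n-\lambda_pk$ among these points implies a strictly larger value of $F$. Finally, the maximum of $n-\lambda_p\lceil n/T\rceil$ is attained at some $\nu(k)$. ∎

**Proof of Theorem 4.** Let $(h_i,j_i)=(3,2),(17,12),\dots$ be the positive solutions of $h^2-2j^2=1$. They satisfy $j_{i+1}\le6j_i$. The numbers $\eta_i=h_i-j_i\sqrt2$ decrease, and $0<\eta_i<1/(2j_i)$. Choose a large solution as $(N+1,K)$, and call its error $\eta$. Then $K=\lceil N/\sqrt2\rceil$, as required.

Let $\Delta_j$ be the slack of $A_{K-j}$. We have $\Delta_j=h-j\sqrt2-\eta$, where $h=N+1-\nu(K-j)$ is an integer. For $j\ge1$, we have $0<h-j\sqrt2<2$, and hence

$$
h-j\sqrt2\ge\frac1{h+j\sqrt2}>\frac1{5j}.
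$$

Together with $\Delta_0=1-\eta$, this gives the first of the bounds

$$
\Delta_j\ge\frac1{10(j+1)}\quad(0\le j\le K/5),\qquad \Delta_{j_i}=\eta_i-\eta<\frac1{2j_i}\quad(j_i<K).\tag{10}
$$

The second follows from $(K-j_i)\sqrt2=(N+1-h_i)+(\eta_i-\eta)$.

For $j>j'$, the segment from $A_{K-j}$ to $A_{K-j'}$ has slope $T-(\Delta_{j'}-\Delta_j)/(j-j')$. By Lemma 3, there are constants $c_1,c_2>0$ such that, in $S$, $F$ increases strictly along slopes above $T-c_1\varepsilon$ and decreases strictly along slopes below $T-c_2\varepsilon$.

Choose $j_*$ among the $j_i$ with $\varepsilon^{-1/2}\le j_*\le6\varepsilon^{-1/2}$. For large $N$ we have $j_*\le K/5$ and $\Delta_{j_*}\le\sqrt\varepsilon/2$. Let $A_{K-j}$ be optimal, and compare it with $A_{K-j_*}$.

- If $j>j_*$, optimality requires $\Delta_{j_*}/(j-j_*)\ge c_1\varepsilon$. So $j\le j_*+1/(2c_1\sqrt\varepsilon)$.
- If $j<j_*$, optimality requires $\Delta_j\le\Delta_{j_*}+c_2\varepsilon j_*=O(\sqrt\varepsilon)$. So $j+1=\Omega(\varepsilon^{-1/2})$ by (10).

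In every case $j+1=\Theta(\varepsilon^{-1/2})$. Since $j\le N-\nu(K-j)\le2j$, the stated bounds follow.

Now let $\varepsilon$ run through a geometric progression in $[N^{-1/5},1/10]$ with a sufficiently large fixed ratio. This gives $\Omega(\log N)$ values of $p$ with pairwise disjoint sets of solutions. ∎

## Appendix E: Proof of Theorem 5

Let $k$ be the smallest optimal index in $[k_0,K]$, and suppose that it is not a record. Choose $k'\in[k_0,k)$ such that the slack of $A_{k'}$ is at most that of $A_k$.

Since $F$ decreases along lines of slope $1$, we have $\nu(k)\ge\nu(k-1)+2$. Hence $\nu(k)-(k-1)T>1$. Also $\nu(k')-k'T>-1$, because $k'<K$. Consequently, every line $n=\lambda k+c$ with $\lambda\le T$ that passes on or above both $A_{k'}$ and $A_k$ satisfies $\lambda+c>1$ and $c>-1$.

The line through $A_{k'}$ and $A_k$ has slope in $(1,T]$, so Lemma 1 applies to it. If $pT\le1$, it gives $F(A_{k'})\ge F(A_k)$, contrary to the choice of $k$. This proves the last assertion. For general $p$ there are two cases.

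*Case $k<z$.* The slack is nondecreasing along this line, and $A_z$ has minimum slack. So the line passes on or below $A_z$, and Lemma 1 gives

$$
F(A_k)\le\max\{F(A_{k'}),F(A_z)\}.
$$

Since $A_{k'}$ is not optimal, the record $z$ is optimal.

*Case $k>z$.* Take $k'=z$. Every edge of the upper hull of $A_z,\dots,A_K$ has slope in $[1,T]$, and its line passes on or above both $A_z$ and $A_k$. Apply Lemma 1, or monotonicity for slope $1$, to an edge lying on or above $A_k$. One of its endpoints is optimal, and this endpoint is either $A_z$ or a vertex of the second kind.

The slack is nondecreasing along each of these edges. The second reflection in Appendix B therefore bounds their number by $1+\log_2K$. ∎
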